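\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\islot}{I_{\mathrm{SLOT}}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}

\title{Near-Maximal Slot-wise Mutual Information\\ Disentangles Noisily Shared Discrete Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

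\begin{document}
\maketitle

\begin{abstract}
Maximizing mutual information (MI) between two views is a popular way to learn representations. However, MI is unchanged by invertible maps, and large MI can only be optimized approximately, so it is unclear what a high objective value says about a representation. We study the lower bound on MI that combines additivity with data processing: split each code into slots, add up the MI of matching slots, and subtract the redundancy within each code. We assume that the views are generated from $n$ independent pairs of discrete factors, of finitely many types, and that no part of a factor is shared without noise. We prove that if the bound is within $\varepsilon n$ of the true MI, then the slots partition the indecomposable factors, up to an error of $C\varepsilon^c n$ nats. The constants depend only on the factor types. The encoders may be arbitrary and randomized, with any number of slots of any size. For finite classes of invertible encoders that contain an exact solution and have $O(n)$ bounded slots, we obtain a sample complexity that is nearly linear in the logarithm of the class size and does not otherwise depend on the MI.
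\end{abstract}

\section{Introduction}

Many self-supervised methods encode two views of the same data and maximize an estimate of the mutual information (MI) between the codes \citep{becker,oord,poole}. Two objections have been raised against MI as an explanation of their success. First, MI cannot distinguish a useful code from a scrambled copy of it \citep{tschannen}. Second, large MI is hard to measure \citep{mcallester}. \citet{song} show that standard estimators can have exponentially large variance. They also test estimators against basic properties of MI, notably data processing and additivity, and find that none of those they consider passes every test. They conclude that the success of these methods may have little to do with optimizing MI.

This leaves a basic question open: can an MI objective, optimized only approximately, determine the representation? A useful answer has to tolerate a large error. With $n$ latent factors the MI is of order $n$, so even a one percent error is an unbounded number of nats. A model and a data distribution that are this far apart in KL divergence can be almost mutually singular, and arguments about exact optima say nothing about them.

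In this paper, we apply the two properties tested by \citet{song} to the representation itself. Data processing is tight when the codes lose no information. Additivity applies when the codes split into independent pairs, which we call \emph{slots}. Together they give a lower bound $\islot$ on MI. For independent discrete factors of finitely many types, with no noiselessly shared part, we show that every nearly optimal code for $\islot$ is nearly disentangled: each slot holds a set of factors, and the sets are the same in both views. A relative error of $\varepsilon$ in the objective gives a relative error of at most $C\varepsilon^c$ in the representation, in every dimension and with no assumption on the encoders.

The main difficulty is that a single slot may be a complicated function of all $n$ factors, and that the slots are independent only up to $\varepsilon n$ nats. We handle this with a Bessel inequality for nearly independent variables, which turns bounds on information into linear algebra.

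\section{Background and Related Work}

\subsection{Notations}
Information is measured in nats. For random vectors, $\langle G,G'\rangle=\E[G^\top G']$ and $\|G\|^2=\E|G|^2$, where $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms. The \emph{total correlation} of $A=(A_1,\dots,A_m)$ is $\TC(A)=\KL(P_A\Vert\prod_jP_{A_j})$, and $\TC(A|\Omega)$ is its average under conditioning on $\Omega$. It does not increase when a function is applied to each $A_j$. For finite-valued $A$ and any variable $O$,
\begin{equation}
\sum_j I(A_j;O)=I(A;O)+\TC(A)-\TC(A|O).\label{eq:tc}
\end{equation}
For two $m$-tuples $U,V$, we write $UV$ for the $m$-tuple of pairs $(U_j,V_j)$.

Let $P$ be a law on a finite set $\gX\times\gY$, with positive marginals. We call $P$
\begin{itemize}
\item \emph{connected} if its support is a connected bipartite graph, that is, no nonconstant variable can be computed exactly from each side;
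\item \emph{reduced} if the laws $p(\cdot|x)$ are distinct and the laws $p(\cdot|y)$ are distinct;
\item \emph{prime} if it is connected and reduced, $|\gX|\ge2$, and no relabeling of $\gX$ and $\gY$ makes it a product of two independent pairs that each have more than one outcome.
\end{itemize}
For example, a uniform bit and a copy flipped with probability $1/4$ form a prime. Merging symbols with equal conditional laws turns any connected pair into a reduced one and removes only private noise. The result is a product of primes, which is empty if the two sides were independent. Statements about products of primes therefore cover all products of connected finite pairs, including all those with full support.

\subsection{Identifiability of representations}
Independent factors cannot in general be recovered from a single view \citep{locatello}. With temporal structure or a second view, nonlinear independent component analysis recovers them at an exact optimum, under smoothness and non-degeneracy assumptions \citep{hyvarinen,gresele}. These are the closest results to ours in their conclusion. Approximate versions are known for restricted function classes \citep{lyu} and nearly isometric mixing \citep{buchholz}. In general, however, a small KL divergence between models need not make their representations close \citep{nielsen}.

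In information theory, \citet{gacs} show that many copies of a connected pair cannot be encoded into shared bits at a positive rate, and \citet{witsenhausen} shows that maximal correlation does not grow with the number of copies. \citet{marton} studies exact isomorphisms between memoryless pairs. \citet{portegies} and \citet{romashchenko} study invariants of pairs that tolerate small errors in entropy. The theorem of \citet{fkn}, that a balanced and nearly linear Boolean function is close to a single coordinate or its negation, is a model for our dimension-free conclusion. We know of no earlier result that determines arbitrary encoders from an information gap proportional to the dimension.

\section{A lower bound from additivity and data processing}
\label{sec:bound}

Fix a finite family $\gP$ of primes. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs with laws in $\gP$, and write $X=(X_i)_i$ and $Y=(Y_i)_i$. One encoder produces $U=(U_1,\dots,U_m)$ from $X$, and another produces $V=(V_1,\dots,V_m)$ from $Y$. The encoders are arbitrary channels with independent private randomness, and the slots take values in any standard Borel spaces. In particular, an encoder may include the unknown process that mixes the factors with view-specific nuisance variables to form an observation.

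When $\TC(U)$ and $\TC(V)$ are finite, define
\begin{equation}
\islot(U,V):=\sum_{j=1}^m I(U_j;V_j)-\TC(U)-\TC(V).
\end{equation}
Rewarding agreement while penalizing redundancy is a familiar idea. The objective is an information-theoretic counterpart of Barlow Twins \citep{zbontar}, with the penalty used by \citet{kim}.

\begin{lemma}\label{lem:gap}
We have $I(X;Y)-\islot(U,V)=\Delta\ge0$, where
\begin{equation}
\Delta:=\underbrace{I(X;Y)-I(U;V)}_{\text{data processing}}+\underbrace{\TC(UV)}_{\text{additivity}}.\label{eq:gap}
\end{equation}
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}. The bound is tight if $U_j=X_{S_j}$ and $V_j=Y_{S_j}$ for a partition $S_1,\dots,S_m$ of $\{1,\dots,n\}$, where empty parts are allowed. We measure the distance to such codes by
\begin{equation}
\Dist(U,V):=\min_{S_1,\dots,S_m}\sum_j\Big[H(X_{S_j}|U_j)+H(Y_{S_j}|V_j)+I(U_j;X|X_{S_j})+I(V_j;Y|Y_{S_j})\Big].\label{eq:dist}
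\end{equation}
The first two terms measure what a slot fails to record about its own factors. The last two measure what it records about the others.

\section{Nearly tight bounds force disentangled codes}
\label{sec:main}

\subsection{Stability in every dimension}

\begin{theorem}\label{thm:main}
For every finite family $\gP$ of primes there are $C,c>0$ with the following property. For all $n$ and $m$, all encoders as in Section~\ref{sec:bound}, and all $\varepsilon\in[0,1]$,
\[
\Delta\le\varepsilon n\quad\Longrightarrow\quad\Dist(U,V)\le C\varepsilon^c n.
\]
Conversely, $\Delta\le2\,\Dist(U,V)$ if $U$ is a function of $X$ and $V$ is a function of $Y$.
\end{theorem}

Since $I(X;Y)=\Theta(n)$, the hypothesis asks only for a small relative error in the objective. A large slot can still scramble the factors that it holds, which no objective of this form can detect. When the slots are small, we can read off individual factors.

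\begin{corollary}\label{cor:single}
In Theorem~\ref{thm:main}, suppose that $\Delta\le\varepsilon n$ and that every slot takes at most $q$ values. Then there is an assignment $i\mapsto j(i)$ such that
\[
\frac1n\sum_i\big[H(X_i|U_{j(i)})+H(Y_i|V_{j(i)})\big]\le C'(1+\log q)\,\varepsilon^c,
\]
where $C'$ depends only on $\gP$.
\end{corollary}

\subsection{The role of the assumptions}
For $n\ge3$, let $\Phi$ be an invertible matrix over $\mathbb F_2$ with at least two ones in every row. If $X$ is uniform on $\mathbb F_2^n$, then $H(X_S|(\Phi X)_j)\ge\frac12|S|\log2$ for all $S$ and $j$.
\begin{enumerate}
\item \emph{The sharing must be noisy.} If $X=Y$ is uniform and $U=V=\Phi X$, then $\Delta=0$ but $\Dist\ge n\log2$.
\item \emph{MI must be measured slot by slot.} Let $Y_i$ be $X_i$ flipped with probability $1/4$. The codes $U=\Phi X$ and $V=\Phi Y$ lose no information and have $\TC(U)=\TC(V)=0$, yet $\Dist\ge n\log2$.
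\item \emph{Gaussian factors behave differently.} For i.i.d.\ Gaussian pairs, applying the same rotation to both views gives $\Delta=0$ and mixes the factors.
\item \emph{The exponent $c$ must be less than one.} For the source in item 2, let $V=Y$ and let $U_i$ be $X_i$ flipped with probability $\varepsilon$. Then $\Delta\le\varepsilon n$ and $\Dist\ge H(X|U)\ge n\varepsilon\log(1/\varepsilon)$.
\end{enumerate}

\subsection{A Bessel inequality for nearly independent slots}
On centered variables, conditional expectations given independent slots are projections onto orthogonal subspaces. The next result shows that this survives a large total correlation, provided we only project sub-Gaussian vectors.

\begin{theorem}\label{thm:bessel}
Let $A=(A_1,\dots,A_m)$ and $\Omega$ be finite-valued. Let $G$ be a bounded random vector with $\E[e^{\theta^\top G}|\Omega]\le e^{K|\theta|^2/2}$ for all $\theta$. Then for every $s>0$,
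\[
\sum_j\big\|\E[G|A_j,\Omega]\big\|^2\le(1+Ks)\Big(\|G\|^2+\frac2s\,\TC(A|\Omega)\Big).
\]
\end{theorem}

To prove Theorem~\ref{thm:main}, we run the encoders on many correlated copies of the data and show that the slots stay nearly independent. The copies provide a feature vector $F=(f_i(X_i))_i$ that determines $X$, a weak observation $W$ of $X$, a resampled copy $\tilde X$, and a statistic $\Sigma$ that reveals some factors exactly. Table~\ref{tab:steps} shows how they are used.

\begin{table}[h]
\centering
\caption{Outline of the proof. The tilde marks the resampled copy, and $W^Y$ is a weak observation of $Y$.}
\label{tab:steps}
\begin{tabular}{cll}
\toprule
Step & Small quantity & Approximate conclusion\\\midrule
1 & $\TC(U|W)$ & The slots' separate predictions of $F$ explain all its variance.\\
2 & $\TC(U\tilde U|W,\tilde W)$ & The prediction from slot $j$ is a linear map $M_jF$.\\
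3 & $\TC(U|W,\Sigma)$ & The matrices $M_j$ do not mix different factors.\\
4 & $\TC(UV|W,W^Y)$ & Each factor lies in one slot, the same in both views.\\
5 & $\TC(U)$ & The weak observation is not needed for decoding.\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Conditionally independent copies are the device of \citet{zhang}, and weak side observations were used to control posteriors by \citet{montanari}. The eigenvalue $1/2$ in Lemma~\ref{lem:pair} is the two-term case of the calculation of \citet{dembo}, and Step 2 uses the tensorization argument of \citet{witsenhausen}. The sub-Gaussian bound in the proof of Theorem~\ref{thm:bessel} is standard \citep[see][]{russo}.

\section{Learning the codes from finite samples}
\label{sec:samples}

For invertible encoders, $H(U)$ and $H(V)$ do not depend on the encoder. Maximizing $\islot$ then amounts to minimizing $\sum_jH(U_j,V_j)$, which involves no partition function.

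\begin{corollary}\label{cor:erm}
Suppose that two finite-valued observations are generated from $X$ and $Y$ with independent private randomness, and that they determine $X$ and $Y$ respectively. Let $\gG$ be a finite class of pairs of injective maps from the observations to $\{1,\dots,q\}^m$, with $m\le bn$, and suppose that some pair in $\gG$ has $\Delta=0$. Given $N\ge2$ i.i.d.\ pairs of observations, choose the pair in $\gG$ that minimizes the plug-in estimate $\sum_j\hat H(U_j,V_j)$. For $\alpha\in(0,1)$, suppose that
\[
\varepsilon:=\log N\,\sqrt{\log(6|\gG|/\alpha)/N}\le1 .
\]
Then with probability at least $1-\alpha$, the chosen pair satisfies
\[
\Dist(U,V)\le C''\varepsilon^cn\qquad\text{and}\qquad\Big|\sum_j\hat I(U_j;V_j)-I(X;Y)\Big|\le C''\varepsilon n,
\]
where $C''$ depends only on $\gP$, $q$ and $b$.
\end{corollary}

The second bound is elementary, while the first needs Theorem~\ref{thm:main}. There is no conflict with \citet{mcallester}, whose $O(\log N)$ barrier concerns lower bounds that are valid for every distribution.

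\section{Discussion}

We have shown that additivity and data processing, when both are nearly tight, determine a representation of noisily shared discrete factors up to grouping the factors and recoding each group. In this setting, optimizing an MI bound to a small relative error is enough for disentanglement, however large the MI is.

The result has limits. The factors must be exactly independent and come from a finite family of discrete types. The exponent $c$ depends on the family, and we do not know whether the rate $\varepsilon\log(1/\varepsilon)$ is attained. Finally, the guarantees are information-theoretic and do not show that a good encoder can be found efficiently.

\begin{thebibliography}{99}\small
\bibitem[Becker and Hinton(1992)]{becker} S. Becker and G. Hinton. Self-organizing neural network that discovers surfaces in random-dot stereograms. \emph{Nature}, 1992.
\bibitem[Buchholz and Sch\"olkopf(2024)]{buchholz} S. Buchholz and B. Sch\"olkopf. Robustness of nonlinear representation learning. \emph{ICML}, 2024.
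\bibitem[Dembo et~al.(2001)]{dembo} A. Dembo, A. Kagan, and L. Shepp. Remarks on the maximum correlation coefficient. \emph{Bernoulli}, 2001.
\bibitem[Friedgut et~al.(2002)]{fkn} E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 2002.
\bibitem[G\'acs and K\"orner(1973)]{gacs} P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Probl. Control Inform. Theory}, 1973.
\bibitem[Gresele et~al.(2019)]{gresele} L. Gresele, P. Rubenstein, A. Mehrjou, F. Locatello, and B. Sch\"olkopf. The incomplete Rosetta Stone problem: identifiability results for multi-view nonlinear ICA. \emph{UAI}, 2019.
\bibitem[Hyv\"arinen and Morioka(2017)]{hyvarinen} A. Hyv\"arinen and H. Morioka. Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}, 2017.
\bibitem[Kim and Mnih(2018)]{kim} H. Kim and A. Mnih. Disentangling by factorising. \emph{ICML}, 2018.
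\bibitem[Locatello et~al.(2019)]{locatello} F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. \emph{ICML}, 2019.
\bibitem[Lyu and Fu(2022)]{lyu} Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. \emph{ICML}, 2022.
\bibitem[Marton(1983)]{marton} K. Marton. The problem of isomorphy for general discrete memoryless stationary correlated sources. \emph{Z. Wahrsch. Verw. Gebiete}, 63:51--58, 1983.
\bibitem[Matveev and Portegies(2017)]{portegies} R. Matveev and J. Portegies. Tropical limits of probability spaces, part I. arXiv:1704.00297, 2017.
\bibitem[Matveev and Romashchenko(2026)]{romashchenko} R. Matveev and A. Romashchenko. Beyond mutual information: extension profiles and shape functions of random variable pairs. arXiv:2606.23849, 2026.
\bibitem[McAllester and Stratos(2020)]{mcallester} D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. \emph{AISTATS}, 2020.
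\bibitem[Montanari(2008)]{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem[Nielsen et~al.(2025)]{nielsen} B. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. \emph{NeurIPS}, 2025.
\bibitem[van den Oord et~al.(2018)]{oord} A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
\bibitem[Poole et~al.(2019)]{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
\bibitem[Russo and Zou(2016)]{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Song and Ermon(2020)]{song} J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. \emph{ICLR}, 2020.
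\bibitem[Tschannen et~al.(2020)]{tschannen} M. Tschannen, J. Djolonga, P. Rubenstein, S. Gelly, and M. Lucic. On mutual information maximization for representation learning. \emph{ICLR}, 2020.
\bibitem[Witsenhausen(1975)]{witsenhausen} H. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 1975.
\bibitem[Zbontar et~al.(2021)]{zbontar} J. Zbontar, L. Jing, I. Misra, Y. LeCun, and S. Deny. Barlow Twins: self-supervised learning via redundancy reduction. \emph{ICML}, 2021.
\bibitem[Zhang and Yeung(1998)]{zhang} Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory}, 1998.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:bound}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Expanding $\KL(P_{UV}\Vert\prod_jP_{U_j}P_{V_j})$ in two ways gives
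\[
I(U;V)+\TC(U)+\TC(V)=\TC(UV)+\sum_jI(U_j;V_j).
\]
This is the claimed identity. Both terms of Eq.~(\ref{eq:gap}) are nonnegative.
\end{proof}

\subsection{Proofs in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:bessel}]
It suffices to treat each value of $\Omega$ separately. Let $O=\sqrt s\,G+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $\log\E e^{\theta^\top O}\le(1+Ks)|\theta|^2/2$. The Donsker--Varadhan inequality with linear critics gives
\[
\KL(P_{O|A_j}\Vert P_O)\ge\sup_\theta\Big\{\sqrt s\,\theta^\top\E[G|A_j]-\tfrac12(1+Ks)|\theta|^2\Big\}=\frac{s\,|\E[G|A_j]|^2}{2(1+Ks)}.
\]
Take expectations and sum over $j$. By Eq.~(\ref{eq:tc}), the left side becomes at most $I(A;O)+\TC(A)$. Finally, $I(A;O)\le I(G;O)\le\E\,\KL(P_{O|G}\Vert P_\zeta)=s\|G\|^2/2$.
\end{proof}

We now prepare the proof of the first claim of Theorem~\ref{thm:main}. In this subsection, all constants, including those in $O(\cdot)$, depend only on $\gP$. We use Fano's inequality in the following form: if a variable with $O(1)$ values can be guessed with error probability $e$, then its conditional entropy is $O(\sqrt e)$.

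\subsubsection*{Reductions}
It is enough to find a partition with
\begin{equation}
\sum_j\big[H(X_{S_j}|U_j)+H(Y_{S_j}|V_j)\big]=O(\varepsilon^cn)\label{eq:goal}
\end{equation}
for some $c\in(0,1]$. Indeed, Eq.~(\ref{eq:tc}), applied to finite quantizations of the slots, gives
\begin{equation}
\sum_jI(U_j;X)\le H(X)+\TC(U)\le H(X)+\Delta.\label{eq:budget}
\end{equation}
Subtracting $\sum_jI(U_j;X_{S_j})$ yields $\sum_jI(U_j;X|X_{S_j})\le\Delta+\sum_jH(X_{S_j}|U_j)$, and likewise for $V$.

The left side of Eq.~(\ref{eq:goal}) is always $O(n)$, so we may assume that $\varepsilon$ is small. We may assume $\varepsilon>0$ by taking a limit. We may also assume that the slots are finite-valued, at the cost of doubling $\varepsilon$. This is because a fine enough quantization of each slot loses at most $\varepsilon n$ of $I(U;V)$, does not increase $\TC(UV)$, and does not decrease the left side of Eq.~(\ref{eq:goal}).

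\begin{lemma}\label{lem:lossless}
The quantity $\kappa:=\TC(UV)+H(X|U)+H(Y|V)$ is $O(\sqrt\varepsilon\,n)$.
\end{lemma}
\begin{proof}
Let $A_i=(U,X_1,\dots,X_{i-1})$. By the chain rule,
\[
\sum_iI(X_i;Y_i|A_i)\le I(X;Y|U)=I(X;Y)-I(U;Y)\le\Delta .
\]
Since $A_i-X_i-Y_i$ is a Markov chain, the $i$th term equals $\E\,\KL(P_{Y_i|X_i}\Vert P_{Y_i|A_i})$. The laws $P_{Y_i|X_i=x}$ are distinct. By Pinsker's and Markov's inequalities, choosing the one nearest to $P_{Y_i|A_i}$ recovers $X_i$ with error probability $O(I(X_i;Y_i|A_i))$. Fano's and Jensen's inequalities give $H(X|U)=\sum_iH(X_i|A_i)=O(\sqrt\varepsilon\,n)$. The same holds for $Y$.
\end{proof}

\subsubsection*{Networks of copies}
A \emph{network} is a finite family of \emph{nodes} $Z^a=(Z^a_i)_{i\le n}$, each distributed as $X$ or as $Y$, such that the families $(Z^a_i)_a$ are independent over $i$. Each node receives a code $U^a$ from the appropriate encoder, run with fresh randomness. For a set $\gA$ of nodes, let $U^\gA$ be the $m$-tuple whose $j$th slot is $U_j^\gA=(U^a_j)_{a\in\gA}$, and put $\tau(\gA)=\TC(U^\gA)$. Then $\tau$ is monotone in $\gA$, and $\tau(X,Y)\le\kappa$.

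\begin{lemma}\label{lem:glue}
Let $\Sigma$ be a function of the nodes, possibly constant.
\begin{enumerate}
\item[(a)] If $\gK=\gA\cap\gB$, and $Z^\gA$ and $Z^\gB$ are independent given $(Z^\gK,\Sigma)$, then
\[\tau(\gA\cup\gB)\le\tau(\gA)+\tau(\gB)+|\gK|\kappa+H(\Sigma|Z^\gK).\]
\item[(b)] If $\gA\cap\gK=\emptyset$, then $\TC(U^\gA|Z^\gK,\Sigma)\le\tau(\gA\cup\gK)+|\gK|\kappa+H(\Sigma|Z^\gK)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h=H(Z^\gK,\Sigma|U^\gK)$, so that $h\le|\gK|\kappa+H(\Sigma|Z^\gK)$.

(a) Submodularity in each slot and $\sum_jH(U_j^\gK)\ge H(U^\gK)$ give
\[\tau(\gA\cup\gB)\le\tau(\gA)+\tau(\gB)+I(U^\gA;U^\gB|U^\gK).\]
The last term vanishes if we also condition on $(Z^\gK,\Sigma)$, so it is at most $h$.

(b) Given $(Z^\gK,\Sigma)$, the codes $U^\gK$ are independent of $U^\gA$, so we may add them to the conditioning. The left side is therefore at most
\[\sum_jH(U_j^\gA|U_j^\gK)-H(U^\gA|U^\gK)+h=\tau(\gA\cup\gK)-\tau(\gK)+h.\qedhere\]
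\end{proof}

The next lemma concerns a single factor. Let $p$ be the $\gX$-marginal of a prime, and let $T$ be the kernel on $\gX$ that samples $y$ given $x$ and then a new $x$ given $y$. Draw $B\sim p$, and draw $\xi,\xi'$ independently from $T^L(B,\cdot)$.

\begin{lemma}\label{lem:pair}
There are a symmetric map $\sigma$ on $\gX^2$, an injective map $f:\gX\to\R^d$ with mean zero and identity covariance under $p$, and constants $\beta\in[\frac13,\frac12)$ and $c_1,C_1>0$, such that the following hold for all large $L$.
\begin{enumerate}
\item[(a)] The sum $f(x)+f(x')$ is a function of $\sigma(x,x')$.
\item[(b)] The law of $B$ given $(\xi,\xi')$ depends only on $\sigma(\xi,\xi')$. Distinct values of $\sigma$ give laws at total variation distance at least $e^{-C_1L}$.
\item[(c)] The law of $(\xi,\xi')$ is within $O(e^{-c_1L})$ of $p\times p$.
\item[(d)] Let $R_L$ be the $p$-reversible kernel that samples $\sigma(\xi,\xi')$ given $\xi$ and then resamples $\xi$ given that value. It is within $O(e^{-c_1L})$ of a $p$-reversible kernel $R$ with $Rf=f/2$. On mean-zero functions orthogonal to the coordinates of $f$, the spectrum of $R$ lies in $[0,\beta]$.
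\end{enumerate}
\end{lemma}
\begin{proof}
Take the singular value decomposition $p(x,y)/(p(x)p(y))=1+\sum_r\sqrt{\theta_r}\,v_r(x)w_r(y)$, with $\theta_r>0$. Connectedness gives $\theta_r<1$. Since the pair is reduced, the functions $v_r$ separate points. Hence
\[
\rho_L(x,b):=T^L(x,b)/p(b)=1+\sum_r\theta_r^L\,v_r(x)v_r(b)
\]
has distinct rows, and is positive for large $L$. The pair $(\xi,\xi')$ has density $\rho_{2L}$ with respect to $p\times p$, which proves (c).

The posterior of $B$ given $(x_1,x_2)$ is proportional to $p(b)\rho_L(x_1,b)\rho_L(x_2,b)$. So $(x_1,x_2)$ and $(x_3,x_4)$ give the same posterior exactly when, for all $b,b'$,
\[
\rho_L(x_1,b)\rho_L(x_2,b)\rho_L(x_3,b')\rho_L(x_4,b')-\rho_L(x_1,b')\rho_L(x_2,b')\rho_L(x_3,b)\rho_L(x_4,b)=0.
\]
As a function of $L$, the left side is a finite linear combination of exponentials with positive bases. Either it vanishes identically, or its absolute value is at least $e^{-O(L)}$ for all large $L$. The partition of $\gX^2$ by posteriors is therefore eventually constant, and we let $\sigma(x,x')$ be the class of $(x,x')$. Up to a factor bounded above and below, the displayed expression is a $2\times2$ minor of the two posteriors. Such a minor is at most a constant times their distance, which proves (b).

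Let $\gV$ be the space of mean-zero functions $h$ for which $h(x)+h(x')$ is a function of $\sigma(x,x')$. For large $L$, it contains the centered version of $x\mapsto\log(\rho_L(x,b)/\rho_L(x,b'))$ for all $b,b'$. These functions separate points, because proportional rows of $\rho_L$ are equal. Let $f$ be an orthonormal basis of $\gV$. Then $f$ is injective and (a) holds.

Define $R$ in the same way as $R_L$, but with $\xi,\xi'$ independent. By (c), $R_L-R=O(e^{-c_1L})$. For independent $\xi,\xi'$ and mean-zero $h$, symmetry of $\sigma$ gives
\[
0\le\E_p[h\,Rh]=\|\E[h(\xi)|\sigma]\|^2=\tfrac14\|\E[h(\xi)+h(\xi')|\sigma]\|^2\le\tfrac12\E_p[h^2],
\]
with equality on the right exactly when $h\in\gV$. This proves (d).
\end{proof}

We use constants $\beta,c_1,C_1$ that work for every prime in $\gP$ and for both of its sides. We write $p_i,\sigma_i,f_i,d_i$ for the objects attached to $X_i$. Kernels act on all factors independently.

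Let $\delta>0$ be small. Let $k$ be the least integer with $(2\beta)^k\le\delta$, and put $\lambda=2^{-k}$, so that $\delta^{O(1)}\le\lambda\le\delta$. Choose $L=O(\log(1/\delta))$ with $ke^{-c_1L}\le\lambda\delta$. We introduce the following variables.
\begin{itemize}
\item $X'$ is obtained from $X$ by $T^{2L}$, and $\Sigma=(\sigma_i(X_i,X'_i))_i$.
\item $\tilde X$ is obtained from $X$ by $R_L$, and $\tilde U$ is its code.
\item $W$ is obtained from $X$ by $R_L^k$, with fresh randomness. In the same way, $\tilde W$ is obtained from $\tilde X$, and $W^Y$ from $Y$ using the kernel for the $\gY$-side.
\end{itemize}
By Lemma~\ref{lem:pair}(d), the channel from $X_i$ to $W_i$ has density
\begin{equation}
\omega_i(x,w):=\frac{\Pr(W_i=w|X_i=x)}{p_i(w)}=1+\lambda\big(f_i(x)^\top f_i(w)+O(\delta)\big).\label{eq:weak}
\end{equation}
In particular, conditioning on weak observations changes the conditional probabilities within each factor by a multiple $1+O(\lambda)$.

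\begin{lemma}\label{lem:small}
There is $c_0>0$ such that, for $\delta=\varepsilon^{c_0}$ and small $\varepsilon$, each of
\[
\kappa,\quad\TC(U|W),\quad\TC(U\tilde U|W,\tilde W),\quad\TC(U|W,\Sigma),\quad\TC(UV|W,W^Y)
\]
is at most $\delta^2\lambda^2n$. The same holds with the two views exchanged.
\end{lemma}
\begin{proof}
Realize $X,X'$ as the ends of a Markov path of $4L$ copies of the pair $(X,Y)$, with midpoint $B$. Adding one edge at a time, Lemma~\ref{lem:glue}(a) gives $\tau(X,X',B)=O(L\kappa)$. Let $\gK=\{B^1,\dots,B^t\}$ consist of copies of $B$ that are independent given $(X,X')$. The same lemma gives $\tau(\{X,X'\}\cup\gK)=O(tL\kappa)$.

By Lemma~\ref{lem:pair}(b), Hoeffding's inequality and Fano's inequality, we can choose $t=\delta^{-O(1)}$ so that $H(\Sigma|Z^\gK)\le e^{-1/\delta}n$. Now draw a second copy of $(X,X')$, independent of the first given $(Z^\gK,\Sigma)$. Since $Z^\gK$ depends on $(X,X')$ only through $\Sigma$, the new copy of $X$ is obtained from $X$ by $R_L$. So Lemma~\ref{lem:glue}(a) gives
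\[
\tau(X,\tilde X)=O(\kappa_1),\qquad\kappa_1:=tL\kappa+e^{-1/\delta}n.
\]

Gluing at single nodes $O(k)$ times shows that $\tau=O(k\kappa_1)$ on each of the sets
\[\{W,X\},\qquad\{W,X,\tilde X,\tilde W\},\qquad\{W,X\}\cup\gK,\qquad\{W,X,Y,W^Y\}.\]
Lemma~\ref{lem:glue}(b) then bounds the four total correlations by $O(k\kappa_1)$. In the third case, it gives the bound conditionally on $(W,Z^\gK,\Sigma)$, and we drop $Z^\gK$ because it is independent of $(U,W)$ given $\Sigma$. Finally, by Lemma~\ref{lem:lossless},
\[k\kappa_1\le\delta^{-O(1)}(\sqrt\varepsilon+e^{-1/\delta})\,n,\]
and the claim follows for small enough $c_0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Fix $\delta=\varepsilon^{c_0}$. Call a vector $G=(G_i)_i$ \emph{local} if $|G_i|=O(1)$ and $G_i$ is a function of the $i$th letters of the nodes. Let $(A,\Omega)$ be one of the pairs $(U,W)$, $(U\tilde U,(W,\tilde W))$ or $(U,(W,\Sigma))$. The blocks of a local $G$ are independent given $\Omega$. If $\E[G|\Omega]=0$, Hoeffding's lemma allows us to apply Theorem~\ref{thm:bessel} with $K=O(1)$ and $s=\delta$. For any vectors $g_j$ that are functions of $(A_j,\Omega)$, we obtain
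\begin{equation}
\sum_j\big(2\langle G,g_j\rangle-\|g_j\|^2\big)\le\sum_j\|\E[G|A_j,\Omega]\|^2\le\|G\|^2+O(\delta n).\label{eq:B}
\end{equation}

Let $F=(f_i(X_i))_i$, which has dimension $D=\sum_id_i=\Theta(n)$ and identity covariance. Define
\[
F^\circ=F-\E[F|W],\qquad a_j=\E[F^\circ|U_j,W],\qquad\gE=\sum_j\|a_j\|^2 .
\]
By Eq.~(\ref{eq:B}), $\gE\le D+O(\delta n)$. We will also use the following fact. Suppose that $G$ is local, $\E[G|W]=0$, and $\E[G_i|X,W]=\mu f_i(X_i)+O(\delta)$ for a fixed number $\mu$. Then
\begin{equation}
\sum_j\langle G,a_j\rangle=\mu\,\gE+O(\sqrt\delta\,n).\label{eq:C}
\end{equation}
To see this, put $G'=\E[G|X,W]-\mu F^\circ$. The vector $a_j$ depends only on $X$, $W$ and the encoder's randomness, so
\[\langle G,a_j\rangle=\mu\|a_j\|^2+\langle\E[G'|U_j,W],a_j\rangle .\]
The vector $G'$ is local and centered given $W$, with blocks of size $O(\delta)$. Eq.~(\ref{eq:B}) gives $\sum_j\|\E[G'|U_j,W]\|^2=O(\delta n)$, and Eq.~(\ref{eq:C}) follows by Cauchy--Schwarz.

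\paragraph{Step 1: the slots explain all the variance.}
We show that
\begin{equation}
\gE=D+O(\delta n).\label{eq:energy}
\end{equation}
Write the law of $X_i$ given $(U_j,W_{-i})$ as $(1+u_{ij})p_i$, where $W_{-i}$ omits the $i$th letter. The random function $u_{ij}$ is bounded and has mean zero under $p_i$. Put $\hat u_{ij}=\E_{p_i}[u_{ij}f_i]$ and $\nu_{ij}=(\E_{p_i}u_{ij}^2)^{1/2}$.

By Eq.~(\ref{eq:weak}), the density of $W_i$ given $(U_j,W_{-i})$ with respect to $p_i$ is $1+\lambda(\hat u_{ij}^\top f_i(w)+O(\delta\nu_{ij}))$. Expanding the KL divergence to second order gives
\begin{equation}
I(W_i;U_j,W_{-i})=\tfrac12\lambda^2\big(\E|\hat u_{ij}|^2+O(\delta)\,\E\nu_{ij}^2\big),\qquad I(X_i;W_i)=\tfrac12\lambda^2\big(d_i+O(\delta)\big).\label{eq:expand}
\end{equation}
Next, let $h$ be a function with $|h|=O(1)$. Write $\bar h=\E[h(X_i)|W]$ and $\omega=\omega_i(\cdot,W_i)$. Bayes' rule gives
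\begin{equation}
\E[h(X_i)|U_j,W]-\bar h=\frac{\E_{p_i}[u_{ij}\,\omega\,(h-\bar h)]}{\E_{p_i}[(1+u_{ij})\,\omega]}=\E_{p_i}[u_{ij}h]+O(\lambda\nu_{ij}).\label{eq:bayes}
\end{equation}
As $h$ runs through an orthonormal basis of all mean-zero functions, the right side forms a vector of length at least $\nu_{ij}/2$. Applying Eq.~(\ref{eq:B}) to the corresponding local vector shows that $\sum_{i,j}\E\nu_{ij}^2=O(n)$. Taking $h=f_i$ in Eq.~(\ref{eq:bayes}) then gives $\gE=\sum_{i,j}\E|\hat u_{ij}|^2+O(\delta n)$.

Finally, independence of the $W_i$, Eq.~(\ref{eq:tc}) and Lemma~\ref{lem:small} give
\[
\sum_{i,j}I(W_i;U_j,W_{-i})\ge\sum_jI(U_j;W)\ge I(U;W)-\TC(U|W)\ge I(X;W)-2\delta^2\lambda^2n,
\]
where we used $I(U;W)\ge I(X;W)-H(X|U)$. Substituting Eq.~(\ref{eq:expand}) and dividing by $\lambda^2/2$ gives $\gE\ge D-O(\delta n)$. This proves Eq.~(\ref{eq:energy}).

\paragraph{Step 2: the predictions are linear.}
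Let $M_j=\E[a_jF^\top]=\E[a_ja_j^\top]$, so that $0\preceq M_j\preceq\Id$. Projecting each coordinate of $a_j$ onto the span of the coordinates of $F$ gives $M_jF$. Put $e_j=a_j-M_jF$. We show that
\begin{equation}
\sum_j\|e_j\|^2=\sum_j\tr(M_j-M_j^2)=O(\sqrt\delta\,n).\label{eq:linear}
\end{equation}
Define $\tilde F$ and $\tilde a_j$ from $(\tilde X,\tilde U,\tilde W)$ in the same way as $F$ and $a_j$. Let
\[G=F+\tilde F-\E[F+\tilde F|W,\tilde W].\]
Since $R_Lf_i=f_i/2+O(\delta)$, we have $\|G\|^2\le3D+O(\delta n)$, and Eq.~(\ref{eq:C}) applies with $\mu=3/2$. By reversibility, it also applies to $\tilde a_j$. Taking $g_j=a_j+\tilde a_j$ in Eq.~(\ref{eq:B}) gives
\[
6\gE-2\gE-2\sum_j\langle a_j,\tilde a_j\rangle\le3D+O(\sqrt\delta\,n).
\]
By Eq.~(\ref{eq:energy}), this says that $\sum_j\langle a_j,\tilde a_j\rangle\ge\gE/2-O(\sqrt\delta\,n)$.

For an upper bound, let $\bar a_j=\E[a_j|X]$, which has mean zero. Then $\langle a_j,\tilde a_j\rangle$ is the quadratic form, at $\bar a_j$, of the tensor product of the $n$ kernels $R_L$. This operator preserves the Efron--Stein decomposition. On components of degree at least two, its norm is at most $(1/2+O(\delta))^2\le\beta$. On components of degree one, it acts on each factor as $R+O(\delta)$. By Lemma~\ref{lem:pair}(d), and since $\|\bar a_j-M_jF\|\le\|e_j\|$,
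\[
\langle a_j,\tilde a_j\rangle\le\tfrac12\|M_jF\|^2+\beta\|e_j\|^2+O(\delta)\|a_j\|^2=\big(\tfrac12+O(\delta)\big)\|a_j\|^2-\big(\tfrac12-\beta\big)\|e_j\|^2.
\]
Summing over $j$ and comparing with the lower bound proves Eq.~(\ref{eq:linear}).

\paragraph{Step 3: the linear maps do not mix factors.}
Let $M_j^{ii'}$ be the block of $M_j$ indexed by factors $i$ and $i'$. We show that
\begin{equation}
\sum_j\sum_{i\ne i'}\|M_j^{ii'}\|_F^2=O(\delta^{1/4}n).\label{eq:offdiag}
\end{equation}
Let $F'=(f_i(X_i'))_i$ and $\Gamma=(F-F')/2$. The blocks $\Gamma_i$ are independent and have covariance $\Id/2+O(\delta)$. By symmetry, $\E[\Gamma|\Sigma]=0$. By Lemma~\ref{lem:pair}(a), $F+F'$ is a function of $\Sigma$.

Choose $x_i^*$ to maximize $|f_i|$, and call $i$ \emph{revealed} if $X_i=X_i'=x_i^*$. The probability of this event is bounded below by a constant. By strict convexity of the norm and injectivity of $f_i$, the event holds exactly when $f_i(X_i)+f_i(X_i')=2f_i(x_i^*)$. It is therefore determined by $\Sigma$. Let $\Theta$ be the projection that sets the revealed blocks to zero, and put
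\[
G=\Gamma-\E[\Gamma|W,\Sigma],\qquad g_j=\Theta\Big(a_j-M_j\frac{F+F'}2\Big)=\Theta M_j\Gamma+\Theta e_j .
\]
Then $g_j$ is a function of $(U_j,W,\Sigma)$. Since $\Theta G=G$ and $\E[G|\Sigma]=0$, we have $\langle G,g_j\rangle=\langle G,a_j\rangle$. Also $\|G\|^2\le D/2+O(\delta n)$, and Eq.~(\ref{eq:C}) applies with $\mu=1/2$. So Eqs.~(\ref{eq:B}) and~(\ref{eq:energy}) give $\sum_j\|g_j\|^2\ge D/2-O(\sqrt\delta\,n)$. By Eq.~(\ref{eq:linear}) and the triangle inequality,
\[
\sum_j\|\Theta M_j\Gamma\|^2\ge D/2-O(\delta^{1/4}n).
\]
On the other hand, $\sum_j\|M_j\Gamma\|^2\le(1/2+O(\delta))\sum_j\tr M_j^2\le D/2+O(\delta n)$. Hence
\[\sum_j\|(\Id-\Theta)M_j\Gamma\|^2=O(\delta^{1/4}n).\]
If $i$ is revealed, then $\Gamma_i=0$, and the other blocks are independent of this event. Therefore
\[
\|(\Id-\Theta)M_j\Gamma\|^2=\sum_i\Pr(i\text{ is revealed})\sum_{i'\ne i}\|M_j^{ii'}\Gamma_{i'}\|^2 .
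\]
The right side is at least a constant times $\sum_{i\ne i'}\|M_j^{ii'}\|_F^2$, which proves Eq.~(\ref{eq:offdiag}).

\paragraph{Step 4: each factor lies in one slot.}
Put $Q_{ij}=M_j^{ii}$ and $Q_i=\sum_jQ_{ij}$. Eqs.~(\ref{eq:linear}) and~(\ref{eq:offdiag}) give $\sum_{i,j}\tr(Q_{ij}-Q_{ij}^2)=O(\delta^{1/4}n)$. Let $\Pi_{ij}$ be the spectral projection of $Q_{ij}$ for eigenvalues above $1/2$. Since $0\preceq Q_{ij}\preceq\Id$, we have $\|Q_{ij}-\Pi_{ij}\|_1\le2\tr(Q_{ij}-Q_{ij}^2)$.

Let $\Lambda_i$ be the spectral projection of $Q_i$ for eigenvalues above $1$. Applying Eq.~(\ref{eq:B}) to $(\Lambda_iF_i^\circ)_i$ gives $\sum_i\tr(Q_i-\Id)_+=O(\delta n)$. Since $\sum_i\tr(Q_i-\Id)=\gE-D$, we get $\sum_i\|Q_i-\Id\|_1=O(\delta n)$. Thus
\[
r_i:=\|Q_i-\Id\|_1+\sum_j\|Q_{ij}-\Pi_{ij}\|_1\qquad\text{satisfies}\qquad\sum_ir_i=O(\delta^{1/4}n).
\]

Suppose that $r_i\le1/2$. Then $\sum_j\Pi_{ij}\succeq\Id/2$, and taking traces shows that at most $d_i$ of the $\Pi_{ij}$ are nonzero. For each $j$, join two symbols $x,x'$ when $|\Pi_{ij}(f_i(x)-f_i(x'))|\le\gamma$, and let $\phi_{ij}(x)$ be the connected component of $x$. If $\phi_{ij}(x)=\phi_{ij}(x')$ for every $j$, then
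\[
\tfrac12|f_i(x)-f_i(x')|^2\le\sum_j|\Pi_{ij}(f_i(x)-f_i(x'))|^2=O(\gamma^2).
\]
Fix a constant $\gamma>0$ small enough that this forces $x=x'$. Then the variables $\phi_{ij}(X_i)$ together determine $X_i$.

The mean squared error in predicting $\Pi_{ij}f_i(X_i)$ from $(U_j,W)$ is at most $\tr\Pi_{ij}(\Id-Q_{ij})\le r_i$. Distinct components are more than $\gamma$ apart, so $\phi_{ij}(X_i)$ can be guessed with error probability $O(r_i)$. At most $d_i$ of these variables are nonconstant, so
\begin{equation}
\sum_jH(\phi_{ij}(X_i)|U_j,W)=O(\sqrt{r_i}).\label{eq:decode}
\end{equation}

Repeat the argument for the second view to obtain maps $\psi_{ij}$ of $Y_i$. Call $i$ \emph{good} if $r_i\le1/2$ holds in both views. All but $O(\delta^{1/4}n)$ factors are good. For the others, let all $\phi_{ij}$ and $\psi_{ij}$ be constant. Put $\Xi_{ij}=(\phi_{ij}(X_i),\psi_{ij}(Y_i))$, and let $\Xi$ be the $m$-tuple with slots $\Xi_j=(\Xi_{ij})_i$. The factors are independent given $(W,W^Y)$, so
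\begin{align*}
\sum_i\TC\big((\Xi_{ij})_j\,\big|\,W_i,W_i^Y\big)&=\TC(\Xi|W,W^Y)\\
&\le\TC(UV|W,W^Y)+\sum_jH(\Xi_j|U_j,V_j,W,W^Y)=O(\delta^{1/8}n).
\end{align*}
For the inequality, adjoin $\Xi_j$ to the slot $(U_j,V_j)$ and then discard $(U_j,V_j)$. The last bound uses Lemma~\ref{lem:small}, Eq.~(\ref{eq:decode}) and Jensen's inequality.

For each $i$, the nonconstant $\Xi_{ij}$ form a bounded number of partitions of a set of bounded size. Hence $\TC((\Xi_{ij})_j)$ lies in a finite set that depends only on $\gP$. If it is nonzero, then by Eq.~(\ref{eq:weak}) and continuity, the $i$th term on the left above is at least a positive constant. So for all but $O(\delta^{1/8}n)$ factors, $i$ is good and the pairs $\Xi_{ij}$ are independent over $j$.

For such a factor, these pairs form a product decomposition of $(X_i,Y_i)$. By primality, only one of them is nonconstant. Call its index $j(i)$. Then $\phi_{ij(i)}$ and $\psi_{ij(i)}$ are injective. Define $j(i)$ arbitrarily for the remaining factors. Eq.~(\ref{eq:decode}) now gives
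\begin{equation}
\sum_i\big[H(X_i|U_{j(i)},W)+H(Y_i|V_{j(i)},W^Y)\big]=O(\delta^{1/8}n).\label{eq:pinned}
\end{equation}

\paragraph{Step 5: removing the weak observation.}
By Eq.~(\ref{eq:weak}), $\omega_i\ge1-\eta$ with $\eta=O(\lambda)$. So $W$ can be simulated from $(J,X_J)$, where $J$ contains each index independently with probability $\eta$. Let $S$ be a set of indices, and let $A$ be any variable that is independent of $W$ given $X$. Then
\[
I(A;W_S)\le\E_J\,I(A;X_{J\cap S})\le\E_J\sum_{i\in J\cap S}I\big(A;X_i\,\big|\,X_{\{i'\in S:\,i'<i\}}\big)=\eta\,I(A;X_S).
\]
The middle inequality uses independence of the $X_i$.

Let $S_j=\{i:j(i)=j\}$. Apply this bound to the complement $S_j^c$, with $A=(X_{S_j},U_j)$. Since $I(X_{S_j},U_j;X_{S_j^c})\le I(U_j;X)$, we get
\[
I(X_{S_j};W|U_j)\le I(X_{S_j},U_j;W_{S_j^c})+I(X_{S_j};W_{S_j}|U_j,W_{S_j^c})\le\eta\,I(U_j;X)+\sum_{i\in S_j}I(X_i;W_i).
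\]
By Eqs.~(\ref{eq:budget}) and~(\ref{eq:expand}), the sum over $j$ is $O(\lambda n)$. Together with Eq.~(\ref{eq:pinned}), this gives
\[\sum_jH(X_{S_j}|U_j)=\sum_j\big[H(X_{S_j}|U_j,W)+I(X_{S_j};W|U_j)\big]=O(\delta^{1/8}n).\]
The same holds for $Y$, which proves Eq.~(\ref{eq:goal}) with $c=c_0/8$.

\paragraph{The converse.}
Let the encoders be deterministic, and take an optimal partition in Eq.~(\ref{eq:dist}). Let $E_1$ be the sum of its entropy terms and $E_2$ the sum of its information terms. Then $H(X|U)+H(Y|V)\le E_1$ and $E_2=\sum_j[H(U_j|X_{S_j})+H(V_j|Y_{S_j})]$. It follows that
\[I(X;Y)-I(U;V)\le E_1,\qquad\sum_jH(U_j,V_j)\le H(X,Y)+E_2,\qquad H(U,V)\ge H(X,Y)-E_1 .\]
Hence $\Delta\le2E_1+E_2\le2\,\Dist(U,V)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Take the partition from Theorem~\ref{thm:main}, and let $j(i)=j$ for $i\in S_j$. If $H(X_{S_j})\ge2\log q$, then
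\[\sum_{i\in S_j}H(X_i|U_j)\le H(X_{S_j})\le2H(X_{S_j}|U_j).\]
Otherwise $|S_j|=O(\log q)$, and each term $H(X_i|U_j)$ is at most $H(X_{S_j}|U_j)$. Sum over $j$, and argue in the same way for $Y$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:samples}}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Constants may now also depend on $q$ and $b$. Fix a pair in $\gG$, and consider the three sums $\sum_j\hat H(U_j,V_j)$, $\sum_j\hat H(U_j)$ and $\sum_j\hat H(V_j)$. The absolute bias of each term is the expected KL divergence of the empirical law from the true law. This is at most the expected $\chi^2$ divergence, and hence at most $q^2/N$. Changing one sample changes each sum by $O(m\log N/N)$. By McDiarmid's inequality and a union bound, with probability at least $1-\alpha$, all three sums are within $O(\varepsilon n)$ of their population values for every pair in $\gG$.

The encoders are injective, so $I(U;V)=I(X;Y)$, and $H(U,V)$ is the same for all pairs. Thus $\Delta=\sum_jH(U_j,V_j)-H(U,V)$. Since some pair has $\Delta=0$, the chosen pair has $\Delta=O(\varepsilon n)$. If $\Delta\le n$, Theorem~\ref{thm:main} gives the first claim. Otherwise $\varepsilon$ is bounded below, and the claim follows from $\Dist=O(n)$.

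For the second claim, Lemma~\ref{lem:gap} gives
\[\sum_jI(U_j;V_j)-I(X;Y)=\TC(U)+\TC(V)-\Delta .\]
This lies in $[-\Delta,\Delta]$, because $\TC(U)$ and $\TC(V)$ are both at most $\Delta$. Replacing the population sums by the plug-in sums adds $O(\varepsilon n)$.
\end{proof}

\end{document}
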